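# Global Superlinear Rates of a Full-Step Newton Method for Problems of Search Theory

Claude

*Autonomous unpublished manuscript*

Zhang proved that a smoothing Newton method with a line search solves Koopman's search problem globally, with an asymptotically superlinear rate. We obtain a nonasymptotic rate for a method with neither smoothing nor line search. We allow all detection laws whose marginal returns are log-convex, with decay rates that vary by at most a factor $\kappa$ in each box. From any nonzero starting allocation, $k$ steps multiply an error bound by at most $(C/\ln(k/N))^k$, provided $k\ge9N$. Here $C$ depends only on $\kappa$, and $N$ is logarithmic in a ratio of box weights. For $\kappa>1$ this rate is sharp up to the value of $C$, and for Koopman's problem a faster rate holds. A variant reaches relative accuracy $\varepsilon$ with $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations per box when $\kappa$, the number of boxes and the weights are fixed. For $\kappa>1$ no deterministic method with the same oracle can guarantee a smaller leading term.

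## 1. Introduction

The subject of this paper is the allocation problem

$$\max_{x\in X}\ \sum_{i=1}^n f_i(x_i),\qquad X=\Big\{x\in\mathbb R^n_+:\ \sum_i x_i=c\Big\},\quad c>0. \tag{1}$$

An object lies in one of $n$ boxes, and $f_i(x_i)$ is the probability of finding it in box $i$ with effort $x_i$. Koopman's problem [1, 2] is the case

$$f_i(x)=a_i(1-\exp(-b_ix)),\qquad a_i,b_i>0. \tag{2}$$

We work under a weaker hypothesis.

**Assumption 1.** Each $f_i$ is continuously differentiable on $[0,\infty)$ with $f_i'>0$. The function $\ell_i=\ln f_i'$ is convex, and its slopes lie in $[-\kappa b_i,-b_i]$, where $b_i>0$ and $\kappa\ge1$.

Model (2) has $\kappa=1$. Assumption 1 also covers $f_i(x)=a_i\mathbb E[1-\exp(-Z_ix)]$ for any random detection rate $Z_i\in[b_i,\kappa b_i]$, by Hölder's inequality. Such laws describe search with uncertain sweep width [3]. In general their marginal returns have no explicit inverse.

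Zhang [4, Theorems 6 and 8] treated (2) by smoothing the Fischer–Burmeister reformulation [5] of the optimality conditions. Her method uses a line search and converges globally and superlinearly, but no iteration bound is given. Local quadratic convergence is known for related smoothing methods [6]. Recently, an $O(\sqrt\nu\ln(1/\varepsilon))$ bound was proved for a path-following smoothing method for symmetric cone programs, where $\nu$ is the barrier parameter [7].

After a logarithmic change of the multiplier, (2) is equivalent to a quadratic knapsack problem. It can thus be solved exactly in linear time [8], or by finite pegging and Newton methods [9–11]. We do not improve on the linear-time bound for (2). That reduction is unavailable for general $f_i$, for which interior point and dual methods have been developed [12, 13]. The best worst-case bound we know there is $O(n\ln(1/\varepsilon))$ for $\ell_1$-error $\varepsilon c$. It comes from the algorithms of [14, 15] on a grid of mesh of order $\varepsilon c/n$, and it needs only concavity.

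The closest rate result is due to Wang, Chen and Xia [16]. For one concave equation in one unknown, with slopes bounded away from zero and infinity, they show that the minimax error after $k$ evaluations is $\exp(-k\ln k+O(k))$. They also show that Newton's method attains it. We find that this last property fails for (1) when the number of boxes is unrestricted, and that the optimal rate can be restored by a modification.

Our results, all under Assumption 1, are as follows. The number $N$ is defined in Section 3, and it can be taken as $1+12\kappa\ln(n\max b_i/\min b_i)$. It is independent of $n$ if the boxes that are searched carry a fixed fraction of $\sum_i1/b_i$.

1. With a logarithmic multiplier, the Fischer–Burmeister Newton method converges with full steps from every nonzero allocation. It reduces an explicit error bound by a factor $\varepsilon$ in $O(N+\kappa^2\ln(1/\varepsilon))$ steps. For $k\ge9N$ it has the global rate $(C/\ln(k/N))^k$, and a faster one for (2) (Theorem 8). For (2) the convergence is also Q-quadratic (Theorem 9).
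2. For $\kappa>1$ the rate $(C/\ln k)^k$ is sharp, even for finite mixtures of exponentials (Theorem 12).
3. For fixed $\kappa$, a variant with occasional one-box corrections needs $o(n\ln(1/\varepsilon))$ operations whenever $\ln(n\max b_i/\min b_i)=o(\ln(1/\varepsilon))$ (Corollary 11). For $\kappa>1$ its number of evaluations per box is asymptotically optimal, already for $n=2$ (Theorem 13).

Several ingredients are borrowed. Monotone convergence of Newton's method for convex maps is classical [17, Section 13.3]. Progress is measured by slopes and linearization errors in [18, 19]. In the scalar case, [16] sums relative errors over geometric scales and then applies the arithmetic–geometric mean inequality. Our variant uses pegging [9] and a tolerance of inexact Newton type [20]. The new part is the analysis of $n$ coupled boxes, uniformly in $n$.

Section 2 presents the algorithms and Section 3 proves the rates. Section 4 gives worst-case examples, and Section 5 concludes.

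Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$-norm. The letter $C\ge1$ denotes constants that depend only on $\kappa$ and may change between occurrences. From now on we write

$$\nu=\frac1{6\kappa},\qquad q=1-\nu,\qquad \sigma=1-\frac1{24\kappa^2},\qquad w_i=\frac1{b_i},\qquad\theta_i=\ell_i(0).$$

## 2. Algorithm Description

An *evaluation* of box $i$ at $x\ge0$ returns $\ell_i(x)$ and the slope, in $[-\kappa b_i,-b_i]$, of a supporting line at $x$. We extend $\ell_i$ to $x<0$ by the line returned at $0$, and we use the slope of that line for all $x\le0$. Then $h_i=-w_i\ell_i$ is concave on $\mathbb R$ with slopes in $[1,\kappa]$.

The Fischer–Burmeister function $\phi(u,v)=u+v-\sqrt{u^2+v^2}$ vanishes exactly when $u,v\ge0$ and $uv=0$. Put

$$v_i(x,t)=w_it+h_i(x),\qquad F_i(x,t)=-\phi(x,v_i(x,t)).$$

With the multiplier written as $\exp(t)$, the optimality conditions of (1) become

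$$\sum_ix_i=c,\qquad F_i(x_i,t)=0\quad(1\le i\le n). \tag{3}$$

The unique zero of $F_i(\cdot,t)$ is $\xi_i(t)=\max\{0,\ell_i^{-1}(t)\}$. This function is nonincreasing and $w_i$-Lipschitz. Let $\Xi=\sum_i\xi_i$. The solution of (3) is given by $\Xi(t^*)=c$ and $x_i^*=\xi_i(t^*)$. The algorithms never compute $\xi_i$.

Call box $i$ *live* at $t$ if $\theta_i\ge t$, and *dead* otherwise. Let $W(t)$ be the sum of the $w_i$ over live boxes. Then

$$\Xi(t)-\Xi(T)\ge W(T)(T-t)/\kappa\qquad(t\le T). \tag{4}$$

We now linearize the equation of one box, omitting its index. At a point $(y,t)$ let $z=(y,v(y,t))$. Put $\zeta=z/\|z\|$, or $\zeta=(1,0)$ if $z=0$. Let $p\in[1,\kappa]$ be the slope of $h$ returned at $y$, and define

$$(\alpha,\beta)=(1,1)-\zeta,\qquad A=\alpha+\beta p,\qquad d=\frac{\beta w}{A},\qquad L(T)=y+\frac{F(y,t)}A-d(T-t). \tag{5}$$

Here $\alpha,\beta\ge0$ and $2-\sqrt2\le A\le(2+\sqrt2)\kappa$. The linearization of $F(x,T)=0$ at $(y,t)$ is $x=L(T)$.

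Let $\mu=-h''$, a nonnegative measure of mass at most $\kappa-1$. For $T\in\mathbb R$ put $z_T=(\xi(T),v(\xi(T),T))$ and $\rho=\|z_T\|$, and define

$$\chi_T(R)=4\min\Big\{\rho,\frac{9\kappa^2R^2}{\rho}\Big\}+\int_{|s-\xi(T)|\le R}|s-\xi(T)|\,d\mu(s). \tag{6}$$

The first term is read as $0$ if $\rho=0$.

**Lemma 2.** *The line $L$ has the following properties.*

*(a) $0\le d\le w$, and $L\le\xi$ on $\mathbb R$.*

*(b) If $R\ge\max\{|y-\xi(T)|,\,w|T-t|\}$, then $\xi(T)-L(T)\le\chi_T(R)$.*

*(c) If $g=\xi(t)-y\ge0$, then $g/2\le F(y,t)\le4\kappa g$ and $L(t)\ge y+\nu g$. If the box is also live at $t$, then $d\ge w/(4\kappa)$.*

*(d) If $t>\theta$ and $y\le0$, then $L(T)=d(\theta-T)$ and $d\le36\kappa^2y^2/(w(t-\theta)^2)$.*

*Proof.* Since $\phi(z)=\alpha y+\beta v(y,t)$, we have

$$A(x-L(T))=\alpha x+\beta\big(wT+h(y)+p(x-y)\big)\ \ge\ -F(x,T). \tag{7}$$

The inequality follows from the concavity of $h$ and from $\phi(z')\le(\alpha,\beta)\cdot z'$ for all $z'\in\mathbb R^2$. Taking $x=\xi(T)$ gives $L\le\xi$. Also $\beta/A\le1$, so (a) holds.

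The point $z_T$ lies on a nonnegative coordinate half-axis, so its coordinates sum to $\rho$. Hence

$$A(\xi(T)-L(T))=(\rho-\zeta\cdot z_T)+\beta\big[h(y)+p(\xi(T)-y)-h(\xi(T))\big]. \tag{8}$$

If $\rho>0$, the first term equals $\|\rho\zeta-z_T\|^2/(2\rho)$. We have $\|\rho\zeta-z_T\|\le2\rho$, and

$$\|\rho\zeta-z_T\|\le\big|\rho-\|z\|\big|+\|z-z_T\|\le2\|z-z_T\|\le6\kappa R.$$

The bracket in (8) is at most the integral of $|s-\xi(T)|\,d\mu(s)$ over the closed interval between $y$ and $\xi(T)$. Since $1/A\le2$ and $\beta/A\le1$, (b) follows.

Inequality (7) at $(\xi(t),t)$ gives $F(y,t)\le Ag$. The same inequality for the linearization built at $(\xi(t),t)$, evaluated at $(y,t)$, gives $F(y,t)\ge(2-\sqrt2)g$. Thus $F(y,t)/A\ge(3-2\sqrt2)g/\kappa\ge\nu g$. For a live box, $y\le\xi(t)$ implies $v(y,t)\le0$, so $\beta\ge1$. This proves (c).

In case (d), $h(y)=-w\theta+py$, so (7) gives the formula for $L$. Take $T=t$ and $R=|y|$ in (8). The bracket vanishes and $\rho=w(t-\theta)$. Therefore $d(t-\theta)\le36\kappa^2y^2/\rho$. □

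**Algorithm 3** (full-step Newton method).

*Step 0.* Choose any $t^0\in\mathbb R$ and any nonzero $x^0\in\mathbb R^n$. Set $k=0$.

*Step 1.* If $(x^k,t^k)$ solves (3), stop. Otherwise set $y^k=x^k$.

*Step 2.* Form $L_i^k$ and $d_i^k$ by (5) at $(y_i^k,t^k)$. Put

$$D_k=\sum_id_i^k,\qquad\Delta_k=\frac{\sum_iL_i^k(t^k)-c}{D_k}.$$

*Step 3.* Set $t^{k+1}=t^k+\Delta_k$ and $x_i^{k+1}=L_i^k(t^{k+1})$. Increase $k$ by one and return to Step 1.

**Algorithm 4** (with corrections). Fix $\delta\in(0,1/2]$. Let $\tau_1$ be the maximum of $F_i(x_i^1,t^1)/w_i$ over boxes live at $t^1$, and let $\tau_{k+1}=\delta\max\{\tau_k,\Delta_k\}$. Run Algorithm 3, inserting the following step before Step 2 when $k\ge1$.

*Step 1′.* Set $y_i^k=0$ for each box dead at $t^k$. For each live box, while $F_i(y_i^k,t^k)>w_i\tau_k$, replace $y_i^k$ by $L(t^k)$, where $L$ is built at $(y_i^k,t^k)$. Each replacement is called a *correction*.

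Both algorithms use $O(1)$ arithmetic operations and square roots per evaluation, apart from $O(n)$ operations per iteration. If an algorithm stops, we continue its sequence as a constant. For $k\ge1$ write

$$g_i^k=\xi_i(t^k)-x_i^k,\qquad H_k=\sum_ig_i^k,\qquad W_k=W(t^k),\qquad W_*=W(t^*)>0.$$

**Theorem 5.** *Both algorithms are well defined. For $k\ge1$ we have $\sum_ix_i^k=c$, $g_i^k\ge0$ and $t^k\le t^{k+1}\le t^*$. The sequence $H_k=\Xi(t^k)-c$ is nonincreasing, and*

$$\|x^k-x^*\|_1\le2H_k,\qquad t^*-t^k\le\frac{\kappa H_k}{W_*},\qquad\frac{H_k}2\le\sum_iF_i(x_i^k,t^k)\le4\kappa H_k. \tag{9}$$

*As long as $H_k>0$,*

$$D_k\ge W_k/(4\kappa),\qquad\nu H_k\le D_k\Delta_k\le H_k. \tag{10}$$

*Proof.* If $x_i^0\ne0$, then $\beta>0$ for box $i$, so $D_0>0$. Step 3 always gives $\sum_ix_i^k=c$, and Lemma 2(a) gives $g_i^k\ge0$. Hence $\Xi(t^k)\ge c$, that is, $t^k\le t^*$.

By Lemma 2(a) and (c), $x_i^k\le y_i^k\le\xi_i(t^k)$, and each correction multiplies $\xi_i(t^k)-y_i^k$ by at most $q$. Moreover,

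$$\xi_i(t^k)-qg_i^k\le L_i^k(t^k)\le\xi_i(t^k). \tag{11}$$

Summing (11) and using the bound on $d$ in Lemma 2(c) gives (10). In particular $D_k>0$ and $\Delta_k>0$ when $H_k>0$. Thus $\tau_{k+1}>0$, and the loops in Step 1′ are finite. No correction occurs at $k=1$.

The differences $x_i^k-x_i^*$ sum to zero and are at least $-g_i^k$. This proves the first bound in (9). The others follow from (4) and Lemma 2(c). □

Thus $H_k$ is an error bound that is observable up to a constant factor. If $x^k$ has negative entries, replace them by zero and rescale the vector to sum to $c$. The result lies in $X$, and its $\ell_1$-distance to $x^*$ is no larger than that of $x^k$.

## 3. Convergence Analysis

Fix any number

$$N\ge1+12\kappa\ln\Big(\sum_iw_i\Big/W_*\Big).$$

We first split the iteration into at most $N$ stretches on which $D_k$ is constant up to a bounded factor. *Step $l$* will mean the passage from iterate $l$ to iterate $l+1$.

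Let $\omega_i^k=w_iq^j$, where $j$ is the number of indices $1\le l<k$ with $t^l>\theta_i$. Put $\Omega_k=\sum_i\omega_i^k$. Suppose box $i$ is dead at $t^{k-1}$, with $k\ge2$. Lemma 2(d) and (11) give

$$g_i^k=d_i^{k-1}(t^k-\theta_i),\qquad d_i^k\le qd_i^{k-1},\qquad d_i^k\le36\kappa^2(d_i^{k-1})^2/w_i. \tag{12}$$

In Algorithm 4 all these quantities are zero. By induction, $d_i^k\le\omega_i^k$ for every $i$ and every $k\ge1$ before termination.

A *run* is a set of consecutive steps $r,\dots,r+m-1$, with $r,m\ge1$, such that $H_{r+m}>0$ and $W_{r+m+1}\ge\Omega_r/2$. For a given run we write

$$T=t^{r+m+1},\quad e_l=T-t^l,\quad\omega_i=\omega_i^r,\quad\Omega=\Omega_r,\quad B_i^l=\xi_i(T)-L_i^l(T)\ge0.$$

**Lemma 6.** *For either algorithm, if $H_{k+1}>0$, then all but at most $3N$ of the steps $1,\dots,k$ are covered by at most $N$ disjoint runs contained in $\{1,\dots,k\}$. In each run, for $r\le l\le r+m$,*

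$$\frac{\Omega e_l}{2\kappa}\le H_l\le6\kappa\Omega e_l,\qquad\Delta_l\ge\frac{e_l}{12\kappa^2}>0,\qquad H_{l+1}\le\Big(1-\frac1{12\kappa^2}\Big)H_l, \tag{13}$$

$$\Omega e_{l+1}\le8\kappa\sum_iB_i^l,\qquad g_i^{l+1}\le B_i^l+\omega_ie_{l+1}. \tag{14}$$

*Proof.* We have $\Omega_1=\sum_iw_i$, $\Omega_l\ge W_l\ge W_*$ and $\Omega_{l+1}=\Omega_l-\nu(\Omega_l-W_l)$. Let $r_1=1$. Let $r_{j+1}$ be the first index $l>r_j$ with $\Omega_l<(1-\nu/2)\Omega_{r_j}$, or $\infty$ if there is none. At most $N$ of the $r_j$ are finite. For $r=r_j\le l\le r_{j+1}-2$,

$$\nu(\Omega_r-W_l)\le\Omega_r-\Omega_l+\nu(\Omega_l-W_l)=\Omega_r-\Omega_{l+1}\le\nu\Omega_r/2.$$

So the steps $r_j,\dots,\min\{k,r_{j+1}-4\}$ form a run whenever this set is nonempty. This proves the covering claim.

In a run, $\Omega/(8\kappa)\le D_l\le\Omega$. By (4), $H_l\ge\Xi(t^l)-\Xi(T)\ge\Omega e_l/(2\kappa)$. By (10), $\nu H_l/\Omega\le\Delta_l\le e_l$. By (4) again, $H_l-H_{l+1}\ge\Omega\Delta_l/(2\kappa)$. These inequalities give (13).

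Next, $\sum_iB_i^l=\Xi(T)-c+D_le_{l+1}\ge D_le_{l+1}$, which is the first part of (14). Finally, $\xi_i(t^{l+1})\le\xi_i(T)+\omega_ie_{l+1}$. Indeed, either $\omega_i=w_i$, or $\xi_i$ vanishes on $[t^r,T]$. Together with $x_i^{l+1}\ge L_i^l(T)$, this gives the second part. □

The next lemma has two parts. The first bounds the total relative error made in one box. The second controls the exchange of errors between boxes.

**Lemma 7.** *(a) If $0<R_{l+1}\le\sigma R_l$ for all $l$, then $\sum_l\chi_T(R_l)/R_l\le C$ for every box and every $T$.*

*(b) Let $\pi$ be a probability vector and let $\Gamma\ge1$. Suppose nonnegative numbers satisfy*

$$R_i^{l+1}\le\eta_{il}R_i^l+\Gamma\pi_i\sum_j\eta_{jl}R_j^l\qquad(0\le l<m).$$

*If $\lambda>0$ and $\prod_{l<m}(1+\lambda\eta_{il})\le m$ for every $i$, then*

$$\sum_iR_i^m\le\big(\exp(3\Gamma)/\lambda\big)^m\sum_iR_i^0.$$

*Proof.* (a) Fix $u>0$. The numbers $u/R_l$ with $R_l\ge u$ are dominated, in decreasing order, by $1,\sigma,\sigma^2,\dots$. So are the numbers $R_l/u$ with $R_l<u$. Apply this with $u=\rho$ in the first term of (6), and with $u=|s-\xi(T)|$ under the integral.

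(b) Put $S=\sum_iR_i^0$ and $P_i^l=\prod_{s<l}(1+\lambda\eta_{is})$. Define $Y_0=0$ and

$$Y_{l+1}=Y_l+\Gamma\sum_j(P_j^{l+1}-P_j^l)(R_j^0+\pi_jY_l).$$

We claim that $\lambda^lR_i^l\le P_i^l(R_i^0+\pi_iY_l)$. This holds for $l=0$. Since $\lambda\eta_{jl}P_j^l=P_j^{l+1}-P_j^l$, the claim for $l$ gives

$$\lambda^{l+1}R_i^{l+1}\le P_i^{l+1}(R_i^0+\pi_iY_l)+\pi_i(Y_{l+1}-Y_l).$$

This implies the claim for $l+1$, because $P_i^{l+1}\ge1$.

Write the recursion as $Y_{l+1}=(1+\Gamma u_l)Y_l+\Gamma u_l'$ with $u_l,u_l'\ge0$. Telescoping gives $\sum_lu_l\le m$ and $\sum_lu_l'\le mS$. Hence $Y_m\le\Gamma mS\exp(\Gamma m)$, and

$$\lambda^m\sum_iR_i^m\le m(S+Y_m)\le\exp(3\Gamma m)S.\qquad\square$$

We can now prove the main theorem.

**Theorem 8.** *Let Assumption 1 hold, and let Algorithm 3 start from any $t^0$ and any $x^0\neq0$.*

*(i) For all $k\ge1$,*

$$H_{k+1}\le\Big(1-\frac1{12\kappa^2}\Big)^{k-3N}H_1.$$

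*This bound also holds for Algorithm 4.*

*(ii) For all $k\ge9N$,*

$$\|x^{k+1}-x^*\|_1\le2H_{k+1}\le\Big(\frac C{\ln(k/N)}\Big)^kH_1.$$

*(iii) For Koopman's problem (2) and all $k\ge9N$, with an absolute constant $C$,*

$$\|x^{k+1}-x^*\|_1\le2H_{k+1}\le C^k\exp\Big(-\frac kC\sqrt{\ln(k/N)}\Big)H_1.$$

*Proof.* We may assume $H_{k+1}>0$. Part (i) follows from Lemma 6 and the monotonicity of $H_l$.

For the other parts, consider one run. Put

$$R_i^l=g_i^l+2\omega_ie_l,\qquad\eta_{il}=B_i^l/R_i^l.$$

By (13),

$$H_l\le\sum_iR_i^l\le(1+4\kappa)H_l\qquad(r\le l\le r+m). \tag{15}$$

By (14), with $\pi_i=\omega_i/\Omega$,

$$R_i^{l+1}\le B_i^l+3\omega_ie_{l+1}\le\eta_{il}R_i^l+24\kappa\,\pi_i\sum_j\eta_{jl}R_j^l. \tag{16}$$

Inequality (11) gives $g_i^{l+1}\le qg_i^l+\omega_i\Delta_l$. Therefore, by (13),

$$R_i^{l+1}\le qg_i^l+2\omega_ie_l-\omega_i\Delta_l\le\sigma R_i^l.$$

We now bound $\sum_l\eta_{il}$. Suppose first that $\omega_i=w_i$. Then $|x_i^l-\xi_i(T)|\le\max\{g_i^l,w_ie_l\}\le R_i^l$. Lemma 2(b) gives $\eta_{il}\le\chi_{i,T}(R_i^l)/R_i^l$, and Lemma 7(a) applies.

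Suppose next that $\omega_i<w_i$. Then box $i$ is dead at $t^{r-1}$. By Lemma 2(d) and (12),

$$B_i^l=d_i^l(t^l-\theta_i)+d_i^le_l\le36\kappa^2\frac{d_i^{l-1}}{w_i}g_i^l+q^{l-r}\omega_ie_l\le36\kappa^2q^{l-r}R_i^l.$$

In both cases $\sum_l\eta_{il}\le V$, where $V$ depends only on $\kappa$. For $m\ge2$, take $\lambda=(\ln m)/V$ in Lemma 7(b). With (15) and (16), this yields

$$H_{r+m}\le(C/U(m))^mH_r,\qquad U(m)=\ln m. \tag{17}$$

For (2) we have $\kappa=1$, so the integral in (6) vanishes. By the proof of Lemma 7(a) and the last estimate of $B_i^l$, the numbers $\eta_{il}$ of each box are dominated by two copies of the sequence $36\sigma^j$, $j\ge0$. Hence, for $\lambda\ge1$,

$$\sum_l\ln(1+\lambda\eta_{il})\le2\sum_{j\ge0}\ln(1+36\lambda\sigma^j)\le V'(1+\ln\lambda)^2,$$

where $V'$ is absolute. If $\ln m\ge V'$, take $\ln\lambda=\sqrt{(\ln m)/V'}-1$. Then (17) holds with $U(m)=\exp\sqrt{(\ln m)/V'}$. If $\ln m<V'$, the same bound follows from $H_{r+m}\le H_r$.

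It remains to combine the runs. Put $M=k/N\ge9$, and call a run long if it has at least $\sqrt M$ steps. At most $N(\sqrt M+3)\le2k/\sqrt M$ steps lie outside long runs, and these steps do not increase $H_l$. Both choices of $U$ are increasing and satisfy $U(\sqrt M)\ge1$. Thus

$$H_{k+1}\le C^k\,U(\sqrt M)^{-k(1-2/\sqrt M)}H_1.$$

Since $U(\sqrt M)^{2/\sqrt M}$ is bounded, (ii) and (iii) follow. □

The constants above do not involve the priors, the budget, or any second derivative of $\ell_i$. The local conclusion of [4] also extends to our class, and it improves for (2).

**Theorem 9.** *Under Assumption 1, Algorithm 3 either terminates or $(x^k,t^k)$ converges Q-superlinearly to $(x^*,t^*)$. The convergence is Q-quadratic if each $\ell_i$ has a locally Lipschitz derivative on $[0,\infty)$, in particular for (2). Strict complementarity is not required.*

*Proof.* Let $\epsilon_k=\|x^k-x^*\|_1+|t^k-t^*|$. It tends to zero by Theorem 8(i) and (9). Put $B_i=x_i^*-L_i^k(t^*)\ge0$. Then

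$$D_k(t^*-t^{k+1})=\sum_iB_i,\qquad x_i^{k+1}-x_i^*=d_i^k(t^*-t^{k+1})-B_i.$$

By (10) and Lemma 2(b),

$$\epsilon_{k+1}\le\Big(2+\frac{4\kappa}{W_*}\Big)\sum_i\chi_{i,t^*}\big((1+w_i)\epsilon_k\big).$$

The $\mu_i$-measure of a punctured neighborhood of $x_i^*$ tends to zero with its radius $R$. Hence $\chi_{i,t^*}(R)=o(R)$. Under the Lipschitz hypothesis that measure is $O(R)$, so $\chi_{i,t^*}(R)=O(R^2)$. □

We turn to Algorithm 4. Its corrections let a slow box catch up without a new evaluation of the other boxes. Put $\Phi_k=H_k+W_k\tau_k$.

**Theorem 10.** *Under Assumption 1, Algorithm 4 satisfies*

$$H_{k+1}\le\big(C(\delta+N/k)\big)^k\,\Phi_1\qquad(k\ge6N).$$

*For every $k\ge1$, computing $x^{k+1}$ takes at most $k+2+CN\delta^{-1}\ln(1/\delta)$ evaluations of each box.*

*Proof.* We may assume $H_{k+1}>0$. If the algorithm has stopped earlier, the error bound is trivial, and we count corrections up to the last iterate with positive error.

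After Step 1′, a dead box has $L_i^l\equiv0$. A live box has $\xi_i(t^l)-y_i^l\le2w_i\tau_l$, by Lemma 2(c). So a box live at $t^{l+1}$ satisfies

$$g_i^{l+1}\le2w_i\tau_l+w_i\Delta_l\le3w_i\tau_{l+1}/\delta.$$

Each correction multiplies the gap by at most $q$, and the loop has ended once the gap is at most $w_i\tau_{l+1}/(4\kappa)$. Hence a box receives at most $C\ln(1/\delta)$ corrections in any iteration. Also, (10) gives $W_l\Delta_l\le4\kappa H_l$, so $\Phi_{l+1}\le3\kappa\Phi_l$ at every step.

In a run, put $E_l=e_l+\tau_l$. By (13), $\Phi_l$ and $\Omega E_l$ agree up to a factor $C$ for $r\le l\le r+m$. Moreover,

$$E_{l+1}\le e_l-\frac{\Delta_l}2+\frac{\tau_l}2\le\sigma E_l,\qquad\frac{\delta E_l}{24\kappa^2}\le\tau_{l+1}\le\delta E_l. \tag{18}$$

Define

$$\eta_{il}=\frac{\chi_{i,T}(2w_iE_l)}{2w_iE_l},\qquad\bar\eta_l=\frac1\Omega\sum_{i:\,\theta_i\ge t^r}w_i\eta_{il}.$$

By Lemma 7(a), the sums of $\eta_{il}$ and of $\bar\eta_l$ over the run are at most $C$. Lemma 2(b) gives $B_i^l\le2w_i\eta_{il}E_l$ for boxes live at $t^l$, while $B_i^l=0$ for dead boxes. Now (14) yields, for each box $i$ live at $t^{l+1}$,

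$$e_{l+1}\le16\kappa\bar\eta_lE_l,\qquad g_i^{l+1}\le w_i(2\eta_{il}+16\kappa\bar\eta_l)E_l. \tag{19}$$

Thus $E_{l+1}/E_l\le\delta+16\kappa\bar\eta_l$. Let $k'$ be the number of steps covered by the runs of Lemma 6. For $k\ge6N$ we have $k'\ge k-3N\ge k/2$. The arithmetic–geometric mean inequality over these steps gives

$$\Phi_{k+1}\le C^N(\delta+CN/k')^{k'}\Phi_1\le\big(C(\delta+N/k)\big)^k\Phi_1.$$

In the last inequality we used $(\delta+N/k)^{k'-k}\le(k/N)^{3N}\le\exp(3k)$.

Finally, a correction of box $i$ after step $l$ requires $4\kappa g_i^{l+1}>w_i\tau_{l+1}$. In a run, (18) and (19) then force $\eta_{il}+\bar\eta_l\ge\delta/C$. This happens at most $C/\delta$ times per run. Including the steps outside runs, box $i$ is corrected in at most $CN/\delta$ iterations. Its other evaluations are at $0,x_i^0,\dots,x_i^k$. □

**Corollary 11.** *Let Assumption 1 hold and let $0<\varepsilon<1$. Put*

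$$N=1+12\kappa\ln\Big(\sum_iw_i\Big/\min_iw_i\Big),\qquad M=\frac{\ln(1/\varepsilon)}N.$$

*With a suitable start and a suitable $\delta$, Algorithm 4 finds $x\in X$ with $\|x-x^*\|_1\le\varepsilon c$ using at most*

$$C\Big(N+\frac{\ln(1/\varepsilon)}{\ln(2+M)}\Big)$$

*evaluations of each box. The total number of operations is at most $Cn$ times this bound. For fixed $\kappa$ and $M\to\infty$, the number of evaluations per box is at most $(1+o(1))\ln(1/\varepsilon)/\ln M$.*

*Proof.* Let $j$ maximize $\ell_j(c)$. Start at $k=1$ with $t^1=\ell_j(c)$ and with all effort in box $j$. Then $\sum_ix_i^1=c$ and $0\le x_i^1\le\xi_i(t^1)\le c$. The preceding proofs use only $\sum_ix_i^1=c$ and $g_i^1\ge0$, so they apply to this start. We have

$$\Phi_1\le5\kappa c\sum_iw_i\Big/\min_iw_i\le c\exp(CN).$$

If $M$ is bounded by a constant depending on $\kappa$, take $\delta=1/2$. Theorem 8(i) then gives the required accuracy after $CN$ steps, with at most $CN$ corrections per box.

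For larger $M$ take $\delta=(\ln M)^3/M$. If $k\ge NM/\ln M$, then $k\ge6N$ and $N/k\le\delta$. Theorem 10 gives

$$\ln(2H_{k+1}/c)\le CN-k(\ln M-3\ln\ln M-C).$$

This is at most $\ln\varepsilon=-NM$ for some $k=(1+o(1))NM/\ln M$. The corrections number at most $CNM/(\ln M)^2$ per box. The rescaling described after Theorem 5 gives a point of $X$. □

## 4. Worst-Case Examples

We report no numerical experiments. Instead we show that the bounds above are sharp when $\kappa>1$. The first example makes the boxes delay the iteration one after another.

**Theorem 12.** *Fix $\kappa>1$. For every $k\ge8$ there are an instance of (1) with $n=k$ and a starting point such that Algorithm 3 satisfies*

$$\|x^k-x^*\|_1\ge(C\ln k)^{-k}H_1>0.$$

*In this instance $b_i=1$, every box is live at $t^*$, and each $f_i'$ is a finite positive combination of exponentials with rates in $[1,\kappa]$. In particular, Theorem 8 applies with $N=1$.*

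*Proof.* We first construct a piecewise linear model. Let $n=k$, $m=\lceil\ln k\rceil$ and $\gamma=\min\{1,\kappa-1\}/2$. Define the slopes

$$p_0=1,\qquad p_l=1+2\gamma-\gamma l/m\quad(1\le l\le m).$$

They lie in $[1,\min\{2,\kappa\}]$. Define offsets by $S_{1,0}=1$, $S_{i,m}=0$ and

$$S_{i,l}=\frac\gamma{8m}S_{i,l-1}\quad(1\le l<m),\qquad S_{i+1,0}=\frac\gamma{8n}S_{i,m-1}.$$

Let $\hat h_i(u)=\min_{0\le l\le m}p_l(u+S_{i,l})$, and call the $l$th function in this minimum *line $l$*.

For $1\le l<m$, lines $l$ and $l+1$ cross at $-K_{i,l}$, where

$$K_{i,l}=\frac m\gamma(p_lS_{i,l}-p_{l+1}S_{i,l+1}),\qquad S_{i,l}<K_{i,l}\le S_{i,l-1}/4.$$

Lines $m$ and $0$ cross at $S_{i,0}/\gamma$. So the pieces of $\hat h_i$ appear in the order $1,\dots,m,0$. The minimum is attained uniquely by

- line $l$ on $[-S_{i,l-1},-S_{i,l-1}/2]$, for $1\le l\le m$;
- line $m$ on $[0,S_{i,0}/\gamma)$;
- line $0$ on $(S_{i,0}/\gamma,\infty)$.

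Apply Newton's method to the system $\sum_iu_i=0$, $\hat t+\hat h_i(u_i)=0$, whose solution is zero. If box $i$ is on a line with slope $p(i)$ and offset $S(i)$, the next iterate is

$$u_i^+=-S(i)+\pi_i\sum_jS(j),\qquad\pi_i=\frac{1/p(i)}{\sum_j1/p(j)}\in\Big[\frac1{2n},\frac2n\Big].$$

For $0\le l<m$, say that the iteration is in state $(j,l)$ if boxes $i<j$ are on line $m$, box $j$ is on line $l$, and boxes $i>j$ are on line $0$. Identify $(j,m)$ with $(j+1,0)$. In state $(j,l)$ the offsets sum to a number in $[S,2S]$, where $S=S_{j,l}$. Since $n\ge8$,

$$u_j^+\in[-S,-S/2],\qquad0<u_i^+\le S/2\quad(i<j),\qquad u_i^+\ge\frac S{2n}-S_{i,0}>\frac{S_{i,0}}\gamma\quad(i>j).$$

Hence the next state is $(j,l+1)$.

Start in state $(1,0)$ by taking every $u_i^0$ large and $\hat t^0=0$. The iterate $u^k$ is produced in the state with $k-1=(j-1)m+l$. Using $n\le\exp(m)$, we obtain

$$\|u^k\|_1\ge\frac{S_{j,l}}2\ge\frac12\Big(\frac\gamma{8m}\Big)^k\Big(\frac\gamma{8n}\Big)^{k/m}\ge(C\ln k)^{-k}.$$

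Also $-4/n\le\hat t^1<0$. So the model counterpart of $H_1$, namely $\sum_i\hat h_i^{-1}(-\hat t^1)$, lies in $(0,4]$.

We now realize the model as a limit of instances of (1). For large $s$ put $c=ns^2$ and

$$f_i'(x)=\sum_{l=0}^m\exp\big(-p_l(x-s^2+sS_{i,l})\big).$$

Use the variables $x_i=s^2+su_i$ and $t=s\hat t$, and let $s\to\infty$. On compact sets, $h_i(s^2+su)/s\to\hat h_i(u)$ uniformly. The slopes converge locally uniformly wherever the minimizing line is unique.

For bounded $(u,\hat t)$ we have $v_i=O(s)$ and $x_i\sim s^2$. Hence $\alpha=O(s^{-2})$, $\beta\to1$ and $\alpha x_i=O(1)$. By (7), the Newton equations divided by $s$ converge to the nonsingular Newton equations of the model. The model iterates avoid all crossings, so by induction the first $k$ rescaled iterates converge to them.

The rescaled solution tends to zero, and $H_1/s$ tends to its model counterpart. All boxes are live at $t^*$ for large $s$. A sufficiently large $s$ proves the theorem. □

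Consequently, for fixed $\kappa>1$ and $N$, the worst-case number of steps that Algorithm 3 needs to reach $\|x^k-x^*\|_1\le\varepsilon H_1$ is

$$(1+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln\ln(1/\varepsilon)}.$$

Here the worst case is taken over all $n$. For the lower bound, note that a smaller error at an earlier iterate is excluded as well: the construction gives the stated estimate, with the same right side, at every iterate $1,\dots,k$.

The second example is a direct reduction to the scalar lower bound of Wang, Chen and Xia [16, Lemma 4.1], which we recall. Fix $0<m_0<m_1$, a first query point $u_0$, and $R>0$. Consider a deterministic method that makes $k$ queries for values and supergradients. Then there are two concave functions on $\mathbb R$, with slopes in $[-m_1,-m_0]$ and roots within $R$ of $u_0$, that admit identical replies and whose roots differ by at least $R(c_0/k)^k$. The constant $c_0>0$ depends only on the fixed parameters.

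**Theorem 13.** *Fix $\kappa>1$, $n=2$, $b_1=b_2=1$ and $c=2$. Suppose a deterministic method accesses the $f_i$ only through evaluations, and that it guarantees $\|x-x^*\|_1\le\varepsilon c$ on all instances satisfying Assumption 1. Then in the worst case it makes at least*

$$(1-o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$

*evaluations of the first box.*

*Proof.* Take $m_0=2$, $m_1=\kappa+1$ and $u_0=R=1$. Let $G$ be a function of the scalar class, with root $u^*\in[0,2]$. Put

$$\ell_1(x)=x-2-G(2-x),\qquad\ell_2(x)=-x.$$

Assumption 1 holds, and $x^*=(2-u^*,u^*)$. One evaluation of the first box is simulated by one query to $G$. After adding an initial query at $u_0$, a method with $k$ such evaluations has error at least $\frac12(c_0/(k+1))^{k+1}$ on some instance. The claim follows by taking logarithms. □

Corollary 11 matches this bound, including its leading constant, for every fixed $n$ and fixed weights.

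## 5. Conclusions

Under Assumption 1, a logarithmic multiplier makes both smoothing and line search unnecessary for the Fischer–Burmeister Newton method in search theory. The asymptotic superlinear convergence obtained in [4] is replaced by a global rate in which the dimension enters only through the logarithm of a weight ratio. For $\kappa>1$ that rate is sharp, and occasional one-box corrections give the asymptotically optimal number of evaluations per box. We do not claim that the faster rate in Theorem 8(iii), or the dependence of our bounds on $\kappa$ and $N$, is best possible.
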